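# PROBABILISTIC BRANCH AND BOUND ON HIGH-DIMENSIONAL LOCAL OBJECTIVES: A FOURTH-POWER LAW, AND HOW NOISE CAN BEAT IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which quantile probabilistic branch-and-bound (PBnB) reaches as the dimension $n$ grows. The objective is a sum of bounded terms with bounded overlap and has variance of order $n$. Subregions are cut into equal parts in a fixed coordinate order, at most $\ln n$ times per coordinate. Let $\rho\in[n^{-1/3},1/2]$ be the relative standard deviation left within the final subregions. With exact evaluations and the standard sample size schedules, $B$ points yield the quantile $B^{-(2-\rho)^2+o(1)}$, provided $\ln B=n^{o(1)}$. For small $\rho$, this is the fourth power of what pure random search achieves. We also find the fluctuations of the incumbent and the concentration of the remaining region. We then add uniform noise whose amplitude is a fixed multiple of the objective's standard deviation. For the halving schedule with fixed parameters and $\rho$ bounded away from zero, PBnB still samples $n^{2+o(1)}$ points, but its quantile improves from a power of $1/n$ to at most $\exp(-(\ln n)^{2-\epsilon})$ for every $\epsilon>0$.

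## 1 INTRODUCTION

When an objective function is available only through a black box, its optimal value is rarely known, and a solution is naturally judged by the fraction of the feasible region that is at least as good. Probabilistic branch-and-bound (PBnB) is built around this measure (Prasetio 2005, Wang 2011, Zabinsky, Wang, Prasetio, Ghate, and Yen 2011). The user names a quantile $\delta$, and the algorithm samples, prunes and branches so as to retain solutions from the corresponding level set.

The guarantees of Zabinsky et al. (2011) concern this target. Without noise, however, the first iteration already reaches it with high probability, while their theorem on the concentration of the remaining region assumes that it has not been reached. Their experiments show the algorithm continuing past the target. We ask how far it goes, and whether the noise it was designed to withstand helps or hurts.

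Later versions of PBnB provide bounds on misclassified volume or treat several objectives (Huang and Zabinsky 2013, Zabinsky and Huang 2020, Huang and Zabinsky 2025). Maneekul, Zabinsky, and Pedrielli (2025) analyze a related branching framework under assumptions on its sampling probabilities. Without noise, PBnB is close to first-level nested Monte Carlo search (Cazenave 2009), for which there are algorithms that compute the output distribution on model problems (Li et al., n.d.). To our knowledge, none of this work identifies the quantile reached in high dimension. Adding up local gains along a tree, as we do, is familiar from greedy search in random energy models (Addario-Berry and Maillard 2019).

With noise, PBnB resembles a branching process that discards particles far behind the leader (Pain 2016). It differs in that a subregion survives because of its best sampled value, while its offspring depend on its unobserved mean. Noisy selection in branching random walks is studied by Desmarais, Schertzer, and Talyigás (2025), and Sudholt (2021) gives a rugged function on which noise helps an evolutionary algorithm. The benefit found here occurs throughout our class, including for linear functions.

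Our results are asymptotic and concern sums of bounded local terms under a fixed partitioning scheme. Theorem 3 treats exact evaluations with a subexponential budget, in the sense of assumption A3 below. When the subregions are refined far enough, PBnB improves on the mean by twice as much as pure random search, which raises the quantile to the fourth power. Corollary 4 describes the concentration of the remaining region. Theorem 7 shows that, under the halving schedule and a fixed resolution, uniform noise on the scale of the objective improves the quantile by more than any power of $n$. The number of points grows by only a factor $n^{o(1)}$.

Section 2 specifies the algorithm and assumptions, and Section 3 contains the analysis. Section 4 applies it to test problems, and Section 5 concludes.

## 2 PROBABILISTIC BRANCH-AND-BOUND IN HIGH DIMENSION

We minimize $f$ over $S=S_1\times\dots\times S_n$, where each $S_i$ is a bounded interval or a finite set. Let $\nu$ be the uniform probability on $S$. Define the *score* and the *quantile* of a point by
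$$h(x)=\frac{Ef-f(x)}{\sqrt{\operatorname{Var}f}},\qquad Q(x)=\nu\{x':f(x')\le f(x)\}.$$
High scores are good. The target set $L(\delta,S)$ is the smallest sublevel set of $f$ with measure at least $\delta$.

**Probabilistic Branch-and-Bound (Zabinsky et al. 2011)**

**Step 0: Initialize.** Let $\Sigma_1$ consist of $M$ subregions that partition $S$, and set $k=1$.

**Step 1: Sample.** Add independent uniform points to each subregion in $\Sigma_k$ until it holds $N_k$ points. Observe each of these *live* points $R_k$ times, with fresh noise. The point with the best sample mean in a subregion is its *representative*, and the best representative is the *incumbent*.

**Step 2: Prune.** Delete a subregion if every observation of its representative is worse than every observation of the incumbent. The other subregions are *kept*.

**Step 3: Branch.** If $k=K$, output the incumbent and the kept subregions. Otherwise cut each kept subregion into $M$ parts to form $\Sigma_{k+1}$, increment $k$, and go to Step 1.

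The prescribed sample sizes are
$$N_k=\left\lceil\frac{\ln\alpha_k}{\ln(1-\delta)}\right\rceil,\qquad R_k=\left\lceil\log_2\frac{2(|\Sigma_k|-1)}{\alpha_k}\right\rceil,$$
with $\alpha_k=\alpha2^{-k}$ (the *halving* schedule) or $\alpha_k=\alpha/K_0$ (the *fixed* schedule). Without noise, ties are broken so that one subregion is kept.

Let $m_k(x)$ be the mean score over the depth-$k$ subregion containing $x$, and put
$$\rho_k^2=E(h-m_k)^2,\qquad t_k=1-\rho_k^2 .$$
Thus $t_k$ is the fraction of the variance explained by the first $k$ cuts. We let $n\to\infty$ with $\kappa$ and $M\ge2$ fixed, and make three assumptions.

**A1 (local objective).** The function $f$ is a sum of measurable terms bounded by $\kappa$ in absolute value. Each term involves at most $\kappa$ coordinates, each coordinate occurs in at most $\kappa$ terms, and $\operatorname{Var}f\ge n/\kappa$.

**A2 (partitioning).** Coordinates $i_1,\dots,i_K$ are fixed in advance, and none occurs more than $\ln n$ times. Depth-$k$ subregions arise by cutting along coordinate $i_k$ into $M$ consecutive parts of equal measure. Also $\rho_K\le1/2$.

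**A3 (budget).** The sizes $1\le N_1\le\dots\le N_K$ are deterministic. With $N_0=0$, the number of points in a noiseless run,
$$B=\sum_{k=1}^K(MN_k-N_{k-1}),$$
satisfies $\ln B=n^{o(1)}$.

A schedule is *balanced* if $N_k\ge kN_K/(2K)$ for all $k$. Both prescribed schedules are balanced. We write
$$b=\sqrt{2\ln B},$$
and let $Y_k$ be the highest true score of a live point at iteration $k$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. Constants $c,C>0$ do not depend on $n$, inequalities are asserted for large $n$, and "whp" means with probability tending to one.

## 3 PERFORMANCE ANALYSIS FOR PBNB

We first attach Gaussian variables to the sample points and show that they remain accurate under adaptive sampling. We then treat exact evaluations and noisy evaluations in turn.

### 3.1 A Gaussian Description of the Sample Points

The coordinates are independent under $\nu$, so $m_k-m_{k-1}$ involves only the terms of $f$ that contain coordinate $i_k$. Hence
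$$|m_k-m_{k-1}|\le Cn^{-1/2},\qquad t_k-t_{k-1}\le C/n. \tag{1}$$
In particular, $cn\le K\le n\ln n$ and $\ln n\le b^2$.

Let $K^*$ be the largest $k\le K$ with $\rho_k\ge n^{-1/3}$. Put $\Delta=n^{-0.01}$ and $\eta=n^{-0.002}$. By (1), we can choose $0=k_0<\dots<k_J=K^*$ so that, with $r_j=\rho_{k_j}$,
$$s_j^2:=r_{j-1}^2-r_j^2\in[\Delta r_{j-1}^2,\,3\Delta r_{j-1}^2].$$
The iterations in $(k_{j-1},k_j]$ form *block* $j$. Set $D_j=m_{k_j}-m_{k_{j-1}}$ for $j\le J$, and set $D_{J+1}=h-m_{k_J}$ and $s_{J+1}=r_J$.

**Lemma 1** A uniform point $X$ can be coupled with *marks* $\gamma_1,\dots,\gamma_{J+1}$ so that the following hold.

(a) The marks are independent, and $\gamma_i\sim N(0,s_i^2)$. For each $j$, the marks with index above $j$ are jointly independent of the depth-$k_j$ subregion containing $X$.

(b) With probability at least $1-\exp(-n^{0.003})$, the marked point is *regular*, meaning that
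$$\sum_{i>j}|D_i-\gamma_i|\le\eta r_j\quad(0\le j\le J),\qquad \max_{k_{j-1}\le k\le k_j}|m_k-m_{k_{j-1}}|\le\eta r_j\quad(1\le j\le J).$$

*Proof.* Extend the filtration $(\mathcal F_k)$ of the partitions by $n$ steps, each revealing one coordinate exactly. Regard all steps after $k_J$ as block $J+1$. Every increment $d_k$ of the resulting martingale is bounded by $\bar d=Cn^{-1/2}$. Moreover, $v_k=E[d_k^2\mid\mathcal F_{k-1}]$ depends only on coordinates that share a term with the one refined at step $k$.

Fix a block $j$, and write $s=s_j$, so that $s^2\ge n^{-0.7}$. The sum $V$ of the $v_k$ over the block has mean $s^2$. Grouping by the refined coordinate expresses $V$ as a sum of nonnegative variables, each at most $\bar d^2(1+\ln n)$. By A1, these variables fall into boundedly many classes of independent variables. Bernstein's inequality gives $|V-s^2|\le n^{-0.1}s^2$, except with probability $\exp(-n^{0.09})$.

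Embed the increments of the block in a fresh Brownian motion $W_j$ by Skorokhod's method (see Hall and Heyde 1980). That is, write the conditional law of $d_k$ as a mixture of centered two-point laws, and run $W_j$ until its increment exits the corresponding random interval. Then draw the remaining information in $\mathcal F_k$ conditionally on $d_k$.

The duration $\theta_k$ of this step has conditional mean $v_k$. From any starting point, the mean exit time from a subinterval of $[-\bar d,\bar d]$ is at most $\bar d^2$. Kac's moment formula therefore gives $E[\theta_k^p\mid\text{past}]\le p!\,\bar d^{2p-2}v_k$, and so
$$E[e^{\lambda\theta_k}\mid\text{past}]\le\exp(\lambda v_k+2\lambda^2\bar d^2v_k),\qquad|\lambda|\le1/(2\bar d^2).$$
Taking $\lambda=\pm n^{-0.1}/(8\bar d^2)$ shows that $|\sum\theta_k-s^2|\le2n^{-0.1}s^2$, except with probability $2\exp(-n^{0.09})$.

Define $\gamma_j=W_j(s^2)$. Part (a) holds because each block uses a fresh Brownian motion. By the reflection principle, except with probability $C\exp(-n^{0.004}/4)$,
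$$|D_j-\gamma_j|\le n^{-0.04}s,\qquad\sup_{t\le2s^2}|W_j(t)|\le n^{0.002}s.$$
Part (b) follows from a union bound, since $\sum_{i>j}s_i\le2r_j/\sqrt\Delta$ and $s_j\le2\sqrt\Delta\,r_j$ for $j\le J$. ∎

From now on, $\nu$ also denotes the law of a marked point, and all points are drawn with marks. The "past" includes all earlier marks. Put
$$Z_j=r_j^{-1}\sum_{i>j}\gamma_i .$$
For a point drawn in block $j$, the sequence $Z_j,\dots,Z_J$ has standard normal marginals and is independent of the past. A regular point satisfies
$$|h-m_k-r_jZ_j|\le3\eta r_j\qquad(k_{j-1}\le k\le k_j). \tag{2}$$
It also satisfies $|h-Z_0|\le\eta$, and therefore
$$\nu(h\ge y)=(1+o(1))\bar\Phi(y)\qquad\text{for }|y|\le n^{o(1)}. \tag{3}$$
In particular, the best of $B$ independent uniform points has score $b+o_P(1)$.

PBnB seeks out atypical points, so we must check that it avoids irregular ones. Before drawing a point at iteration $k\ge2$, designate as its *parent* a point from an earlier iteration in the same depth-$(k-1)$ subregion. Points of the first iteration have *generation* one. Every other point has the generation of its parent plus one.

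**Lemma 2** Let $A$ be a measurable set of marked points. The probability that one of the first $T$ points has generation at most $\Gamma$ and lies in $A$ is at most $\Gamma(TKM)^\Gamma\nu(A)$. In particular, if $\Gamma$ and $\ln T$ are $n^{o(1)}$, then whp all such points are regular.

*Proof.* Let $\mu_i(A)$ be the expected number of the first $T$ points that have generation $i$ and lie in $A$. Then $\mu_1\le TM\nu$. A point drawn at iteration $k$ lies in $A$ with conditional probability at most $M\nu(A\mid\mathcal F_{k-1})$, evaluated at its parent. Summing over its index, its iteration and its possible parents gives
$$\mu_{i+1}(A)\le TM\sum_{k}\int\nu(A\mid\mathcal F_{k-1})\,d\mu_i .$$
By induction, $\mu_i\le(TKM)^i\nu$. ∎

### 3.2 Exact Evaluations

Let $\bar m_k$ be the mean score of the subregion kept at iteration $k$, and let $Q_k$ be the quantile of the incumbent.

**Theorem 3** Assume A1–A3, exact evaluations, and a balanced schedule. There is a standard Brownian motion $W$ such that, uniformly over $k\le K^*$,
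$$\bar m_k=2b(1-\rho_k)+W(t_k)+o_P(1). \tag{4}$$
Uniformly over $k\le K^*$ with $t_k\ge b^{-2}$,
$$Y_k=(2-\rho_k)b+W(t_k)+o_P(1),\qquad Q_k=B^{-(2-\rho_k)^2+o_P(1)}. \tag{5}$$
For schedules that are not balanced, the formulas for $\bar m_k$ and $Y_k$ hold as upper bounds.

*Proof.* Consider an auxiliary run that maintains a *leader*, initially the first point. A new point in block $j$ replaces the leader if its $Z_j$ is larger than the leader's $Z_j$. Each iteration keeps the subregion containing the leader. The number of points per iteration is deterministic, so the index of the leader is a function of independent Gaussian sequences. Let $I_j$ be the leader at the end of block $j$, and put $\bar Z_j=Z_j(I_j)$.

Gaussian regression gives, for any point,
$$\gamma_i=\frac{s_i^2}{r_{i-1}}Z_{i-1}+\zeta_i,\qquad Z_i=\frac{r_i}{r_{i-1}}Z_{i-1}-\frac{\zeta_i}{r_i}. \tag{6}$$
Here $\zeta_i\sim N(0,s_i^2r_i^2/r_{i-1}^2)$ is independent of $Z_{i-1}$ and of the earlier $Z$'s. Consequently, the variables $\bar\zeta_i=\zeta_i(I_{i-1})$ are independent normals. On an enlarged space, we may write
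$$\sum_{i=2}^j\bar\zeta_i=W(\hat t_j),\qquad\hat t_j=t_{k_j}+O(\Delta).$$

*An upper bound on the marks.* For one point, the variables $r_jZ_j$ are the values of a Brownian motion at times $r_j^2\in[1/n,1]$. Cover this range by $O(b^4)$ intervals whose endpoints have ratio $1+b^{-2}$, and apply the maximal inequality on each. This bounds the probability that some $|Z_j|$ exceeds $b+b^{-1/2}$ by $Cb^4e^{-\sqrt b}/B$. Thus whp
$$|Z_j|\le b+b^{-1/2} \tag{7}$$
for every point, from the block in which it is drawn onward.

*The auxiliary run is PBnB.* The leader's value jumps upward at replacements and evolves by (6) between blocks. The expected maximum of all the relevant $|Z_j|$ is $O(b)$, and $\sum_i(1-r_i/r_{i-1})\le\ln n$. Hence the expected total size of the upward jumps is $O(b^3)$.

For a standard normal $Z$ and $z\le2b$,
$$E(Z-z)_+\ge c\,\bar\Phi(z)/b,\qquad P(|Z-z|\le4\eta)\le C\eta b\,\bar\Phi(z).$$
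So, while the leader's value is at most $2b$, the expected number of replacements is $O(b^4)$. The expected number of new points within $4\eta$ of the leader is $O(\eta b^5)$. By (7), whp there are at most $b^5$ replacements and no such near ties.

Take the leader at the end of the preceding iteration as the parent of each new point. Generations are then at most $b^5+2$, so by Lemma 2 all points are regular whp. A new point $X$ in block $j$ shares its depth-$k_{j-1}$ subregion with the current leader $I$. Therefore
$$|h(X)-h(I)-r_j(Z_j(X)-Z_j(I))|\le4\eta r_j .$$
Every comparison thus agrees with the comparison of true scores, and the two runs coincide whp through iteration $K^*$.

*The kept subregion.* We have $\bar m_{k_i}-\bar m_{k_{i-1}}=D_i(I_i)$, and $I_i=I_{i-1}$ in all but $b^5$ blocks. Regularity and (6) give
$$\bar m_{k_j}=\sum_{i=2}^j\frac{s_i^2}{r_{i-1}}\bar Z_{i-1}+W(\hat t_j)+O(b^5\eta),\qquad Y_{k_j}=\bar m_{k_j}+r_j\bar Z_j+O(\eta). \tag{8}$$
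The factor two comes from the identity
$$\sum_{i=2}^j\frac{s_i^2}{r_{i-1}}=\sum_{i=2}^j(r_{i-1}-r_i)\Big(1+\frac{r_i}{r_{i-1}}\Big)=2(1-r_j)+O(\Delta). \tag{9}$$
Equations (7)–(9) prove the upper bounds at block ends, for any schedule.

*A lower bound on the marks.* Suppose that the schedule is balanced. Cut $[0,t_{K^*}]$ into windows of length $b^{-8}$, ignoring a final remainder. By (1), the blocks that end in a given window contain $l\ge cnb^{-8}$ iterations. They therefore contain at least $l^2N_K/(4K)\ge cBb^{-20}$ new points.

Since $B\bar\Phi(b-b^{-1/2})\ge ce^{\sqrt b}/b$, whp every window contains the end of a block $i$ with $\bar Z_i\ge b-b^{-1/2}$. If $t_{k_j}\ge2b^{-8}$, choose such an $i\le j$ with $r_i^2-r_j^2\le2b^{-8}$. Replacements only increase the leader's value, so (6) and (7) yield
$$r_j\bar Z_j\ge r_i\bar Z_i-2(b+1)(r_i-r_j)-|W(\hat t_j)-W(\hat t_i)|\ge r_j(b-b^{-1/2})-O_P(b^{-3}).$$
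The error is uniform in $j$, by the Brownian modulus of continuity.

Insert this bound in (8). Since $\sum_is_i^2/r_{i-1}^2\le\ln n\le b^2$, the error contributes $O_P(b^{-1})$. The blocks with $t_{k_j}<2b^{-8}$ contribute $o(1)$ by (7). This proves the formulas for $\bar m_k$ and $Y_k$ at block ends. They extend to all $k$ because $\bar m_k$ moves by at most $\eta$ from its value at the start of a block, and $Y_k$ is nondecreasing. Finally, (3) gives the formula for $Q_k$. ∎

The theorem also determines the *concentration* $\mathscr C_k(\delta')$, which is the fraction of the kept subregion that lies in $L(\delta',S)$.

**Corollary 4** Assume A1–A3, exact evaluations, and a balanced schedule. For fixed $\delta'\in(0,1)$, uniformly over $k\le K^*$,
$$\mathscr C_k(\delta')=\Phi\big(\Phi^{-1}(\delta')+b\,t_k\big)+o_P(1). \tag{10}$$
Now let $k\le K^*$ vary with $n$ so that $\rho_k\to\rho<1$, and fix $a>0$. Then $\mathscr C_k(B^{-a})$ tends in probability to one if $a<4(1-\rho)^2$, and to zero if $a>4(1-\rho)^2$.

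*Proof.* By Markov's inequality, the subregions in which irregular points have conditional probability above $1/n$ cover a set of measure at most $Kn\exp(-n^{0.003})$. By Lemma 2, whp no sample point lies in this set. Then (2) shows that the fraction of the kept subregion with $h\ge y$ is
$$\Phi((\bar m_k-y)/\rho_k)+o(1),$$
uniformly in $k$ and $y$.

By (3), the score threshold of $L(\delta',S)$ tends to $-\Phi^{-1}(\delta')$. If $t_k\le b^{-2/3}$, then (4) gives $\bar m_k=bt_k+o_P(1)$, which proves (10). For larger $t_k$, both sides of (10) tend to one. The last assertion follows in the same way, because $L(B^{-a},S)$ has threshold $\sqrt a\,b+o(b)$. ∎

By (1) and (10), raising the concentration by a fixed amount takes at least $cn/b$ iterations. By that time, the kept subregion has measure at most $\exp(-cn/b)$.

### 3.3 Noisy Evaluations

In this subsection we assume A1, A2, and the following.

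**A4 (noise).** PBnB uses the halving schedule with fixed $\alpha,\delta\in(0,1)$, and $\rho_K\ge\rho_0$ for a constant $\rho_0>0$. An observation at $x$ equals $f(x)+\tau\sqrt{\operatorname{Var}f}\,\xi$. Here $\tau>0$ is fixed, and the variables $\xi$ are independent and uniform on $[-1,1]$.

The symbol $B$ still denotes the noiseless count. Thus $K^*=K$, $N_k\asymp k$, $cn^2\le B\le Cn^2\ln^2n$, and $b^2\sim4\ln n$. Fix $\epsilon\in(0,1/10)$, and put
$$w=2\tau,\qquad g=b^{-1+\epsilon},\qquad U_k=b+w/\rho_k,\qquad T_k=e^{(U_k+g)^2/2}.$$

Number the points in the order in which they are drawn. If point $u$ is drawn at iteration $k$ in block $j$, let
$$a_u=m_k(X_u),\qquad r(u)=r_j,\qquad\hat h_u=a_u+r_jZ_j(X_u).$$
Given the past, $\hat h_u$ is exactly $N(a_u,r(u)^2)$. For a regular point, it differs from the score by at most $3\eta$. A *grid level* is a number $y\in b^{-2}\mathbb Z$ with $|y|\le n$. We use a standard counting bound.

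**Lemma 5** Let $E_u$ be adapted events with conditional probabilities $p_u$. Put $A_T=\sum_{u\le T}1_{E_u}$ and $\Lambda_T=\sum_{u\le T}p_u$.

(a) With probability at least $1-2e^{-b^2}$, we have $\Lambda_T/2-b^2\le A_T\le2\Lambda_T+b^2$ for all $T$.

(b) The probability that $A_T\ge1$ and $\Lambda_T\le p$ for some $T$ is at most $p$.

*Proof.* For (a), apply the maximal inequality to the supermartingales $e^{A_T-2\Lambda_T}$ and $e^{\Lambda_T/2-A_T}$. For (b), the expected number of indices $u$ for which $E_u$ occurs and $\Lambda_u\le p$ is at most $p$. ∎

We first show that the noise creates only a small population of subregions.

**Proposition 6** Assume A1, A2 and A4. Then whp, for every $k$, at most $T_k$ points are drawn through iteration $k$, all of them are regular, and at most $e^{Cb}$ subregions are kept at iteration $k$. Moreover, at most $n^{3/2}$ points are drawn before iteration $\sqrt n$.

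*Proof.* Let $k^\circ=\lceil\ln b\rceil$. Only $b^{O(1)}$ points are drawn through iteration $k^\circ$. The following four statements hold whp. In verifying them, we write the observations on the score scale as $h+\tau\xi$.

**(E1)** *For $k\ge k^\circ$, a live point of highest score is not pruned.* Consequently, $Y_k$ is nondecreasing from $k^\circ$ on, and it bounds the score of every point drawn in iterations $k^\circ,\dots,k$.

Indeed, pruning that point requires its mean noise to lie below every noise value of the incumbent. Choose $\lambda$ with $(2M)^\lambda=\sqrt2$, and put $s=2^\lambda-1$. Either that mean is at most $-s$, or some live point has all its noise values above $-s$. Since $R_k\ge k+\log_2|\Sigma_k|$ and $|\Sigma_k|\le M^k$, the conditional probability of this is at most
$$e^{-s^2k/2}+N_k|\Sigma_k|\,2^{-(1-\lambda)R_k}\le e^{-s^2k/2}+N_k2^{-k/2}.$$
The sum over $k\ge k^\circ$ tends to zero.

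**(E2)** *At every iteration, a kept subregion contains a point of score at least $Y_k-2w$. Suppose that $k\ge\sqrt n$ and at most $n^3$ points have been drawn. Then a subregion is kept if its best score is at least $Y_k-w+4\eta$, and only if its best score is at least $Y_k-w-2\eta$.*

The first assertion follows from the bound on the noise. For the second, $R_k\ge\sqrt n$. A union bound then shows that all sample means are within $\eta$ of $h$, and all extreme observations are within $\eta$ of $h\pm\tau$. Substitution in Step 2 gives the thresholds.

**(E3)** *Consider any regular point among the first $n^3$, drawn by iteration $k$. For $k\le l\le K$,*
$$|m_l-m_k|\le2b\sqrt{t_l-t_k}+O(\eta),\qquad|h-m_k|\le2b\rho_k+O(\eta).$$

To see this, consider sums of consecutive marks after the block in which the point is drawn. Each exceeds $2b$ standard deviations in absolute value with probability at most $2B^{-4}$. Take a union bound and use regularity.

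**(E4)** *For every grid level $y$, Lemma 5(a) holds for the events that point $u$ is drawn at iteration $k^\circ$ or later and has $\hat h_u\ge y$.*

Take the point of highest score in each kept subregion as the parent of the points drawn there at the next iteration. Put $\Gamma=\exp(b^{3/2})$. By Lemma 2, whp every point of generation at most $\Gamma$ among the first $n^3$ is regular.

On these events, we prove by induction that at most $T_k$ points are drawn through iteration $k$, and that all have generation at most $\Gamma$. This is clear for $k\le k^\circ$. Suppose that it holds through iteration $k$.

Fix $l\in[k^\circ,k]$, and let $y$ be the first grid level above $Y_l+3\eta$. Consider the points drawn in iterations $k^\circ,\dots,l$, and put $z_u=(y-a_u)/r(u)$. None of them has $\hat h_u\ge y$, so (E4) gives $\sum\bar\Phi(z_u)\le2b^2$.

For $x\ge0$, the function $p\mapsto\bar\Phi(\bar\Phi^{-1}(p)-x)$ is increasing and concave, because its derivative is $\exp(x\bar\Phi^{-1}(p)-x^2/2)$. It vanishes at zero. Jensen's inequality therefore gives
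$$\sum\bar\Phi(z_u-x)\le T_k\,\bar\Phi\big(\bar\Phi^{-1}(2b^2/T_k)-x\big).$$
Here $\bar\Phi^{-1}(2b^2/T_k)=U_k+g-O(b^{-1}\ln b)$.

Let $d\in[w,2w+1]$, and take $x=d/\rho_k+O(b^{-2})$. Applying (E4) at a lower grid level shows that the number of points drawn through iteration $l$ with score at least $Y_l-d-2\eta$ is at most
$$b^{O(1)}\,T_k\exp\!\big(-(U_k+g-d/\rho_k)^2/2\big). \tag{11}$$
This is $e^{O(b)}$ for every such $d$. For $d=w$, it is at most $b^{O(1)}e^{-bg}T_k/B=o(T_k/B)$.

By (E2), at most $e^{O(b)}$ subregions are kept at iteration $l$. If $l\ge\sqrt n$, only $o(T_k/B)$ are kept. Each produces at most $MN_{l+1}$ new points. The iterations $l<\sqrt n$ thus contribute at most $ne^{O(b)}\le n^{3/2}$ points. The others contribute $o(T_k)$ points, since $\sum_l N_l\le B$. The total through iteration $k+1$ is at most $T_k\le T_{k+1}$.

It remains to bound the generations. For a point of generation $G\le\Gamma$, split its score into the increments of $m$ along its successive ancestors. By (1), (E3) and the Cauchy–Schwarz inequality,
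$$|h|\le2b\sqrt G+O(G\eta)\le3b\sqrt G. \tag{12}$$
Hence $\lfloor Y_l\rfloor$ takes at most $7b\sqrt\Gamma$ values for $k^\circ\le l\le k$.

Group these iterations by the value of $\lfloor Y_l\rfloor$. By (E2), all parents chosen in a group have score at least $Y_l-2w-1$, where $l$ is the group's last iteration. By (11), there are $e^{O(b)}$ of them. The total number of distinct parents is therefore at most $e^{O(b)}\sqrt\Gamma<\Gamma-1$. The points of iteration $k+1$ have generation at most $\Gamma$, which completes the induction. ∎

This small population is enough to break the fourth-power law. The reason is that many points lie just behind the incumbent, and one of them soon finds itself in a subregion with an unusually high mean. Unless the best score rises, its descendants multiply beyond the bound in Proposition 6.

**Theorem 7** Assume A1, A2 and A4, and fix $\epsilon'>0$. Then whp PBnB samples $n^{2+o(1)}$ points, makes at most $n^{3+o(1)}$ observations, and outputs an incumbent $x$ with
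$$Q(x)\le\exp\big(-(\ln n)^{2-\epsilon'}\big).$$
The same algorithm without noise samples $n^{2+o(1)}$ points and outputs the quantile $n^{-2(2-\rho_K)^2+o_P(1)}$.

*Proof.* The last assertion is Theorem 3. The counts follow from Proposition 6 and $R_k=O(k)$. For the quantile, choose $\epsilon$ with $5\epsilon\le\epsilon'$, and work on the events in the proof of Proposition 6.

For $0\le i\le b^{10}/4$, let the *checkpoint* $\ell_i$ be the first block end with $t_{\ell_i}\ge1/4+ib^{-10}$. By (1), $\ell_0\ge cn$, and consecutive checkpoints are at least $cnb^{-10}$ iterations apart. Two more statements hold whp.

**(E5)** *For each checkpoint $k_{j'}$, every point drawn by then has $Z_j\le U_{k_{j'}}+2g$, where $j$ is the block in which it is drawn. Every point drawn before iteration $\sqrt n$ has $Z_{j'}\le b$.*

These are union bounds over the first $T_{k_{j'}}$ points and the first $n^{3/2}$ points, respectively.

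**(E6)** *Any two points drawn by iteration $k$ lie in different subregions at depth $k+\lceil7\log_2n\rceil$, provided this depth is at most $K$.*

Indeed, each pair among the first $n^3$ points fails with probability at most $n^{-7}$.

We also apply Lemma 5(a) to $b^{O(1)}$ families of events specified below, and Lemma 5(b), with $p=b^{-30}$, to $O(b^{24})$ families. All these applications hold simultaneously whp.

*Claim.* Let $\ell$ and $\ell'=\ell_q$ be checkpoints with $t_{\ell'}-t_\ell\ge b^{-3+5\epsilon}$. Let $\ell''=\ell_{q+2\lceil b^2\rceil}$. If $|Y_\ell|\le b^2$, then $Y_{\ell''}\ge Y_\ell+g/2$.

Let $X$ be a live point attaining $Y_\ell$, and let $y$ be the grid level with $y\le\hat h(X)<y+b^{-2}$. Write
$$\ell'=k_{j'},\qquad r'=r_{j'},\qquad U=U_{\ell'},\qquad\mu=y-w-r'b+6g .$$

*Finding a seed.* We show that some point live at iteration $\ell$ satisfies
$$\hat h\ge y-w/2,\qquad\hat h-r'Z_{j'}\ge\mu. \tag{13}$$
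If $X$ was drawn before iteration $\sqrt n$, then $X$ itself qualifies by (E5).

Suppose instead that $X$ was drawn at iteration $k\ge\sqrt n$, and put $z_u=(y-a_u)/r(u)$. By (E5), $z_X\le U+2g$. At least $N_k\ge c\sqrt n$ points were drawn at iteration $k$ in the same depth-$(k-1)$ subregion as $X$. By (1), they have $z_u=z_X+o(1)$. No point from iterations $k^\circ,\dots,\ell$ has $\hat h_u\ge y+2b^{-2}$, so (E4) gives
$$c\sqrt n\,\bar\Phi(z_X+o(1))\le2b^2 .$$
Thus $z_X\ge b/3$.

Call $u$ *eligible* if it is drawn at an iteration in $[\sqrt n,\ell]$ and $b/3\le z_u\le U+2g$. Eligibility is known before the draw. The eligible point $X$ has $\hat h\ge y$. Lemma 5(b), applied for each triple $(y,\ell,\ell')$, therefore gives
$$\sum_{u\text{ eligible}}\bar\Phi(z_u)\ge b^{-30}. \tag{14}$$

Consider an eligible point drawn in block $j$. Abbreviate $z=z_u$, $r=r_j$ and $s=\sqrt{r^2-r'^2}$. We can write $Z_{j'}=(r'/r)Z_j-(s/r)Z^\perp$, where $Z^\perp$ is a standard normal independent of $Z_j$. Then $\hat h=y+r(Z_j-z)$, and
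$$\hat h-r'Z_{j'}=y-\frac{r'^2}{r}z+\frac{s^2}{r}(Z_j-z)+\frac{r's}{r}Z^\perp .$$
Suppose that
$$Z_j\ge z-\frac{w}{2r},\qquad Z^\perp\ge b^{1/2-\epsilon}. \tag{15}$$
Since $w\le r'U$, we have
$$\frac{r'^2}{r}U+\frac{ws^2}{2r^2}\le\frac{r'}{r}\,r'U+\Big(1-\frac{r'}{r}\Big)w\le r'U=r'b+w .$$
Also $sb^{1/2-\epsilon}\ge b^{-1+3\epsilon/2}$, which is much larger than $g$. Hence (15) implies (13).

The normal hazard rate at $x$ is at least $x$, so $\bar\Phi(z-d)\ge\bar\Phi(z)e^{dz-d^2/2}$ for $d\ge0$. As $z\ge b/3$, event (15) has conditional probability at least $e^{wb/7}\bar\Phi(z)$. By (14) and Lemma 5(a), some eligible point satisfies (15). Its score is at least $y-w/2-3\eta$, so by (E2) it remains live through iteration $\ell$. This is the required seed.

*Growth from the seed.* Suppose that the Claim fails. Then $Y_k\le y+g$ for $k^\circ\le k\le\ell''$. Call a point *safe* if its score is at least $y-w+2g$. By (E2), no safe point is pruned in iterations $\ell,\dots,\ell''$.

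Put $\mu_i=\mu-(6i+1)b^{-4}$. We show that, for $0\le i\le\lceil b^2\rceil$, there are $2^i$ safe points in distinct subregions kept at iteration $\ell_{q+2i}$, each with subregion mean at least $\mu_i$. For $i=0$, the seed qualifies by (2) and (13).

Assume the statement for $i$. At each iteration $k\in(\ell_{q+2i},\ell_{q+2i+1}]$, the kept subregion of each of these points receives $MN_k-N_{k-1}\ge cn$ new points. This gives at least $2^iBb^{-15}$ new points in all. By (1) and (E3), they have $a_u\ge\mu_i-3b^{-4}$.

Since $r'-O(b^{-8})\le r(u)\le1$, each such point satisfies
$$\frac{y-w+3g-a_u}{r(u)}\le\frac{r'b-3g+O(b^{-2})}{r(u)}\le b-2g .$$
Consider the events that $u$ is drawn in this range of iterations, has $a_u\ge\mu_i-3b^{-4}$, and has $\hat h_u\ge y-w+3g$. Their conditional probabilities sum to at least
$$2^iBb^{-15}\,\bar\Phi(b-2g)\ge2^ie^{bg}.$$
By Lemma 5(a), applied for each triple $(y,q,i)$, at least $2^{i+1}$ of these events occur. The corresponding points are safe. At iteration $\ell_{q+2i+2}$, they lie in distinct subregions by (E6). Their subregion means are at least $\mu_{i+1}$ by (E3). This completes the induction.

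At $i=\lceil b^2\rceil$, we obtain at least $2^{b^2}$ kept subregions, contradicting Proposition 6. The Claim is proved.

*Conclusion.* By (12) and (E1), $Y_{\ell_0}\ge Y_{k^\circ}\ge-b^{3/2}$. Apply the Claim over successive periods, each of which advances $t$ by at most $2b^{-3+5\epsilon}$. There is room for $b^{3-5\epsilon}/9$ periods. Either the best score exceeds $b^2$ at some point, or it increases by $g/2$ in every period. In both cases, $Y_K\ge b^{2-4\epsilon}/20$.

The output has score at least $Y_K-w\ge b^{2-5\epsilon}$. By (3), its quantile is at most $\exp(-(\ln n)^{2-5\epsilon})$. ∎

Noise enters this proof only through (E1) and (E2). Both also hold with exact evaluations if Step 2 keeps every subregion containing a score of at least $Y_k-w$. That deterministic rule therefore achieves the same quantile bound with $n^{2+o(1)}$ evaluations.

## 4 TEST PROBLEMS

We now specialize the theorems to familiar problems. The statements below are limits as $n\to\infty$, and we make no claim about their accuracy in small dimension.

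### 4.1 The Norm Function

Without noise, PBnB depends only on the order of the function values. Minimizing $\|x\|_2$ over a centered cube is therefore equivalent to minimizing the local objective $\|x\|_2^2$. Cutting the longest side uses a fixed coordinate order. If the final sides have relative lengths $\lambda_i$, direct integration gives
$$\rho_K^2=\frac1n\sum_{i=1}^n(5\lambda_i^2-4\lambda_i^4).$$
Zabinsky et al. (2011) stop at one percent of the original diameter. This gives $\rho_K\approx0.022$, so the exponent $(2-\rho_K)^2$ is about $3.91$.

If the relative tolerance tends to zero no faster than $n^{-1/4}$, the exponent tends to four. For fixed $\alpha$ and $\delta$, the halving schedule then reaches the quantile $n^{-8+o_P(1)}$. The fixed schedule, with $K\le K_0\le n^{O(1)}$, reaches $n^{-4+o_P(1)}$. If instead $\ln n\ll\ln(1/\delta)\le n^{o(1)}$, then $B=\delta^{-1+o(1)}$. In that regime, a request for the quantile $\delta$ produces the quantile $\delta^{4+o_P(1)}$.

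With the one percent rule, the halving schedule, and the noise of A4 added to $\|x\|_2^2$, Theorem 7 applies. The quantile drops from about $n^{-7.8}$ to below every power of $1/n$.

### 4.2 Separable Functions on a Grid

Let $f(x)=\sum_i\phi(x_i)$ on $\{1,\dots,M\}^n$, where $\phi$ is fixed and nonconstant. Run PBnB down to singletons, with exact evaluations and a balanced schedule satisfying A3. Only $O(n^{1/3})$ coordinates remain free at iteration $K^*$, and they change the score by $O(n^{-1/6})$. Theorem 3 therefore gives
$$Y_K-2\sqrt{2\ln B}\ \Rightarrow\ N(0,1).$$
In the limit, the output has the score distribution of a uniform point, shifted by $2b$.

The proof of Theorem 3 needs only that iteration $k$ draws a deterministic number of new points between $N_k$ and $MN_k$. It thus also covers first-level nested Monte Carlo search with memorization of the best sequence. On the left move problem of Cazenave (2009) with depth $n$, the number of left moves found is
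$$\frac n2+\sqrt{2n\ln n}+\frac{\sqrt n}{2}G_n,\qquad G_n\Rightarrow N(0,1).$$

## 5 CONCLUSIONS

For high-dimensional local objectives under A1–A3, the quantile exponent of noiseless PBnB depends only on how much variance the partition resolves. Any balanced schedule attains that exponent, and no other deterministic nondecreasing schedule improves it. Under A4, the conservative pruning rule retains a small population of nearly best subregions. That population improves the quantile by more than any power of the dimension.

Several questions remain. Theorem 7 is one-sided, and we have not shown that the power of $\ln n$ in it is sharp. Our treatment of noise relies on bounded support, so Gaussian noise of comparable size needs a separate analysis. Finally, partitioning schemes that adapt to the sample points fall outside A2, and it would be useful to know how far they can exceed the fourth-power law.

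## REFERENCES

Addario-Berry, L., and P. Maillard. 2019. "The algorithmic hardness threshold for continuous random energy models". *Mathematical Statistics and Learning* 2:77–101.

Cazenave, T. 2009. "Nested Monte-Carlo search". In *Proceedings of the 21st International Joint Conference on Artificial Intelligence*, 456–461.

Desmarais, C., E. Schertzer, and Z. Talyigás. 2025. "K-branching random walk with noisy selection: large population limits and phase transitions". arXiv:2509.26254.

Hall, P., and C. C. Heyde. 1980. *Martingale Limit Theory and Its Application*. New York: Academic Press.

Huang, H., and Z. B. Zabinsky. 2013. "Adaptive probabilistic branch and bound with confidence intervals for level set approximation". In *Proceedings of the 2013 Winter Simulation Conference*.

Huang, H., and Z. B. Zabinsky. 2025. "Non-linear multi-objective optimization with probabilistic branch and bound". arXiv:2506.04554.

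Li, J., T. Cazenave, S. Legras, A. Queffelec, and V. Ventos. n.d. "Nested depth search". https://www.lamsade.dauphine.fr/~cazenave/papers/NestedDepthSearch.pdf.

Maneekul, P., Z. B. Zabinsky, and G. Pedrielli. 2025. "Branching adaptive surrogate search optimization (BASSO)". arXiv:2504.18002.

Pain, M. 2016. "Velocity of the L-branching Brownian motion". *Electronic Journal of Probability* 21.

Prasetio, Y. 2005. *Simulation-based Optimization for Complex Stochastic Systems*. Ph.D. thesis, University of Washington.

Sudholt, D. 2021. "Analysing the robustness of evolutionary algorithms to noise: refined runtime bounds and an example where noise is beneficial". *Algorithmica* 83:976–1011.

Wang, W. 2011. *Adaptive Random Search for Noisy and Global Optimization*. Ph.D. thesis, University of Washington.

Zabinsky, Z. B., and H. Huang. 2020. "A partition-based optimization approach for level set approximation: probabilistic branch and bound". In *Women in Industrial and Systems Engineering*. Springer.

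Zabinsky, Z. B., W. Wang, Y. Prasetio, A. Ghate, and J. W. Yen. 2011. "Adaptive probabilistic branch and bound for level set approximation". In *Proceedings of the 2011 Winter Simulation Conference*.
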